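# The Minimax Error of Robust Federated Personalised Mean Estimation for Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of many clients holds a sample from a separated Gaussian mixture and wants the mean of its own component, while an adversary controls some of the clients. Let $c/k$ be the ratio of corrupted to uncorrupted clients. For scalar data, Managoli, Prabhakaran and Diggavi gave lower and upper bounds of about $0.2\,c/k$ and $c/k$ on the minimax squared error. We close this gap: the sharp constant is $\kappa\approx0.661$, and an explicit algorithm attains it with a finite-sample guarantee. We also determine the exact limiting error, as the number of clients and the separation grow, for every corruption level and every dimension. This limit never exceeds $2\log(1+c/k)$, whatever the dimension.

## I. Introduction

A client in a federated system can reduce its estimation error by using the data of similar clients. To do so it must find out which clients are similar, and it must allow for some of them lying. Its only trustworthy data is its own small sample.

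Managoli, Prabhakaran and Diggavi [1] isolated this problem in a simple model. Uncorrupted clients draw from a mixture of $k$ unit-variance Gaussians whose means are at least $D$ apart, and the corrupted clients together weigh as much as $c$ components. For $D>13.5$ and infinitely many clients, their main theorem bounds the average mean squared error (MSE) by approximately $c/k$. Their lower bound is smaller by a factor of $\sqrt{8\pi}$. They left open this gap, the finite regime and higher dimensions.

Neither bound is sharp. The attack in [1] makes a whole interval of values look like the mean of a component. It is cheaper, and almost as harmful, to make only two values look like the mean. To exploit this picture, an algorithm should keep track of the set of plausible means. The difficulty is then to show that no set of plausible means causes more error per corrupted client than the best pair does.

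**Contributions** (see Sections III, IV and V).

- We give an attack that hides each mean in an arbitrary finite set. It raises the constant in the lower bound from $1/\sqrt{8\pi}\approx0.199$ to $\kappa\approx0.661$ (Theorem 1).
- We give an efficient scalar algorithm that lowers the constant in the upper bound from about $1$ to the same $\kappa$. The guarantee holds for finitely many clients, under the separation assumed in [1] (Theorem 2).
- We show that the attack is asymptotically optimal for all $k$, $c$ and dimensions $d$ (Theorem 3). We evaluate the resulting error under light and heavy corruption (Theorem 4).

*Related work:* The closest work is [1]. Our attack generalises its flat-topped density and the two-point argument for Huber's contamination model [2], [3]. The cost of the attack is Shtarkov's integral [4], whose Gaussian geometry was studied by Mourtada [5]. Learning from a few verified samples and many untrusted ones was introduced in [6], and one-sided tests for plausible means are familiar from list-decodable estimation [7]. Dmitriev et al. [8] obtain order-optimal lists of means for separated mixtures with many outliers. Their guarantees concern the best list entry for each component, not the MSE of the average client. Jung and Gao [9] bound the regret of empirical Bayes under contamination when the means lie in a fixed compact set. We also use results and ideas on bounded normal means [10], [11], and the splitting of one Gaussian sample into two independent ones [12].

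## II. Problem Statement

We state the model of [1] in dimension $d$; that paper has $d=1$. The unknown means $\mu_1,\dots,\mu_k\in\mathbb R^d$ are pairwise at least $D$ apart. There are $n=(k+c)m$ clients, each corrupted independently with probability $c/(k+c)$. Let $U$ be the set of uncorrupted clients. Each $j\in U$ independently receives a uniform label $\ell_j\in[k]$, which it does not see, and a sample $X_j\sim\mathcal N(\mu_{\ell_j},I_d)$. The adversary chooses the remaining reports. It knows the means and $U$, but not the labels or samples in $U$.

The server sees all reports and broadcasts a message. Client $j$ forms $\hat\mu_j$ from this message and $X_j$. Algorithms may be randomised. The minimax error is
$$K(m)=\inf_{\text{algorithms}}\ \sup_{\text{means, adversary}}\ \mathbb E\Big[\frac1{|U|}\sum_{j\in U}|\hat\mu_j-\mu_{\ell_j}|^2\Big],$$
where an empty average is $0$. Without collaboration the error is $d$.

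Let $P_\theta$ and $\varphi_\theta$ be the law and density of $\mathcal N(\theta,I_d)$. Let $Z\sim P_0$, and let $\varphi,\Phi$ be the scalar standard normal p.d.f. and c.d.f. The risk of a rule $\delta$ is $R(\theta,\delta)=\mathbb E|\delta(\theta+Z)-\theta|^2$. For a nonempty finite $S\subset\mathbb R^d$ put
$$W(S)=\int\max_{\theta\in S}\varphi_\theta(x)\,dx,\qquad r(S)=\min_\delta\max_{\theta\in S}R(\theta,\delta).$$
By the minimax theorem, $r(S)$ is the Bayes risk of a least favourable prior on $S$. It is attained by a rule with values in the convex hull of $S$. Define
$$H_d(\varepsilon)=\sup\{r(S):W(S)\le1+\varepsilon\},\qquad V_d(k,c)=\sup_{\varepsilon_i\ge0,\ \sum_i\varepsilon_i\le c}\ \frac1k\sum_{i=1}^kH_d(\varepsilon_i).$$

The function $v(y)=2\Phi(y/2)-1$ is increasing and concave on $[0,\infty)$, with $v(0)=0$. For real $p_0\le\dots\le p_N$, integrating over the Voronoi cells gives
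$$W(\{p_0,\dots,p_N\})=1+\sum_{j=1}^Nv(p_j-p_{j-1}).\tag{1}$$
The uniform prior on $\{-a,a\}$ has Bayes risk $\rho(a)=a^2e^{-a^2/2}\,\mathbb E\operatorname{sech}(aZ)$. Set
$$\kappa=\sup_{a>0}\frac{\rho(a)}{2\Phi(a)-1}.$$
Appendix B shows that $0.660<\kappa<0.664$ and that there is a unique maximiser $a_*\in(0.9,1)$. Put $\varepsilon_*=2\Phi(a_*)-1$. Numerically, $\kappa\approx0.661$, $a_*\approx0.94$ and $\varepsilon_*\approx0.65$.

## III. Results

We begin with what no algorithm can avoid.

**Theorem 1 (Lower Bound).** For all $d,k,c,D$, we have $\liminf_{m\to\infty}K(m)\ge V_d(k,c)$. If $c\le\varepsilon_*k$, then for every $m$,
$$K(m)\ge\kappa\,\frac{\varepsilon_*\lfloor c/\varepsilon_*\rfloor}{k}-\frac4{\sqrt{km}}.$$

Our main result matches this bound in the setting of [1].

**Theorem 2 (Sharp Upper Bound).** Let $d=1$ and $D\ge13.5$. For all $k$, $c$ and $m\ge1$,
$$K(m)\le\kappa\,\frac ck+2e^{-(D-6)^2/8}+60\sqrt{\frac{\log(kDm)}m}.$$

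For $c/k\le\varepsilon_*$, the leading terms of the two theorems differ by less than $1/(2k)$. They are equal when $c$ is a multiple of $\varepsilon_*$.

The separation term is below $0.002$ throughout the range $D\ge13.5$. It decays as $e^{-(1+o(1))D^2/8}$, whereas the tail term in [1] decays as $e^{-(1+o(1))D^2/72}$. The exponent $1/8$ is optimal: two known means at distance $D$ already force an error of $\rho(D/2)\ge e^{-D^2/8}$.

The first bound of Theorem 1 is tight at every corruption level and in every dimension.

**Theorem 3 (Exact Limit).** Let $D\ge2$, and suppose $s:=2048\,D^{-2}\log((k+c)D)\le1/2$. Then, for every $d$,
$$\limsup_{m\to\infty}K(m)\le\frac{V_d(k,c)}{1-s}+\frac1{(k+c)^2D^2}.$$
Hence both $\liminf_m K(m)$ and $\limsup_m K(m)$ tend to $V_d(k,c)$ as $D\to\infty$.

The separation required here grows like $\sqrt{\log(k+c)}$ and does not depend on $d$. We have not optimised the constant.

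**Theorem 4 (Behaviour of the Limit).** Write $\varepsilon=c/k$.

- (a) For every $d$, $\;V_d(k,c)\le\min\{\varepsilon,\ d(1-(1+\varepsilon)^{-2/d})\}\le2\log(1+\varepsilon)$.
- (b) If $c\le\varepsilon_*$, then $V_1(k,c)=\rho(a)/k$, where $2\Phi(a)-1=c$.
- (c) As $\varepsilon\to\infty$, $\;V_1(k,c)=1-(2\pi+o(1))/\varepsilon^2$.
- (d) As $\varepsilon\to\infty$ with $d\ge\varepsilon$, $\;V_d(k,c)=(2+o(1))\log\varepsilon$.

The limits in (c) and (d) are uniform in $k$.

By (a), collaboration helps at every finite corruption ratio, given enough clients and separation. The guarantee in [1] shows this only for $c/k$ below about $1$.

By (b), the limiting error is asymptotic to $\pi c^2/(2k)$ as $c\to0$, so the rounding in Theorem 1 cannot be dropped. In particular, the linear lower bound of [1] does not extend to very small $c$. Its proof treats the number of attacked components as a real number.

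## IV. Lower Bound

The quantity $W(S)-1$ is the cost of hiding a mean in $S$. Whichever $\theta\in S$ is the true mean, adding this much mass turns $\varphi_\theta$ into the envelope $\max_{\theta'\in S}\varphi_{\theta'}$.

Take finite sets $S_1,\dots,S_k$ with $\sum_i(W(S_i)-1)\le c$, and translate them to be pairwise at least $D$ apart. Draw the $\mu_i$ independently from least favourable priors on the $S_i$. Put
$$f=\sum_i\max_{\theta\in S_i}\varphi_\theta+\Big(k+c-\sum_iW(S_i)\Big)\varphi_0.$$
If $c>0$, the adversary draws its reports independently from the density $(f-\sum_i\varphi_{\mu_i})/c$. Every report then has density $f/(k+c)$, which does not depend on the means. A client therefore learns nothing from the others beyond the sets $S_i$. Appendix A makes this precise and shows that
$$K(m)\ge\frac1k\sum_ir(S_i)-\frac{\max_i\operatorname{diam}(S_i)^2}{\sqrt{km}}.\tag{2}$$

Letting $m\to\infty$ and optimising the sets proves the first claim of Theorem 1. For the second, take $\lfloor c/\varepsilon_*\rfloor$ of the sets to be pairs at distance $2a_*<2$, and the rest to be singletons. Each pair costs $\varepsilon_*$ and has $r\ge\rho(a_*)=\kappa\varepsilon_*$.

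## V. Algorithm and Analysis

The server splits the clients at random into two halves whose sizes differ by at most one. Each client uses a rule built from the other half.¹ For a half with $n'$ reports, put $m'=n'/(k+c)$ and
$$\nu(A)=\#\{\text{reports of this half in }A\}/m'.$$
The measure $\nu$ has total mass exactly $k+c$. Corrupted reports only add mass, so $\nu$ approximately dominates every $P_{\mu_i}$.

¹ No client identifiers are needed. The server can append the reports of one half to its message, and an uncorrupted sample almost surely equals no other report.

### A. Scalar data

The server runs PLAUSIBLE BLOCKS on each half, and each client runs BLOCK ESTIMATE. Let $g=D/2-1$ and $0<\eta<1/2$.

**Algorithm 1: Server's algorithm, PLAUSIBLE BLOCKS**

1. Call $\theta$ *plausible* if $\nu(A)\ge P_\theta(A)-\eta$ for every open interval $A$.
2. Cut the set of plausible points at every gap longer than $g$.
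3. Return the convex hulls of the pieces, called *blocks*.

**Algorithm 2: Client's algorithm, BLOCK ESTIMATE**

1. If no block is within $D/2$ of the local sample $x$, return $x$.
2. Let $I=[\alpha,\beta]$ be the nearest block, with length $L$ and centre $z$.
3. If $L\le2.1$, return $\delta_I(x)=z+\frac L2\tanh\big(\frac L2(x-z)\big)$.
4. Otherwise return the projection $\delta_I(x)$ of $x$ onto $[\alpha+\sigma,\beta-\sigma]$, where $\sigma=0.1$ if $L\le2.3$ and $\sigma=0.2$ if $L>2.3$.

It suffices to test intervals whose endpoints are reports or $\pm\infty$. Each excludes an open interval of values of $\theta$, because $\theta\mapsto P_\theta(A)$ is unimodal. So the plausible set is compact, and it can be found with $O(n^2)$ scalar root computations and a sort.

The first lemma says that the true means survive the test and that every other surviving point has to be paid for.

**Lemma 1.** With probability at least $1-3ke^{-m'\eta^2/18}$, every $\mu_i$ is plausible. Every finite set $S$ of plausible points always satisfies $W(S)\le k+c+\eta|S|$.

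The next lemma is the source of the sharp constant. It compares the risk at $\theta$ with the cost (1) of just three points: $\theta$ and the two ends of its block. Define $B(y)=\kappa v(y)$ for $0\le y\le3$ and $B(y)=0.523$ for $y>3$. Since $0.66\,v(3)>0.571$, we have $B\le\kappa v$ everywhere.

**Lemma 2.** For every interval $I=[\alpha,\beta]$ and every $\theta\in I$,
$$R(\theta,\delta_I)\le B(\theta-\alpha)+B(\beta-\theta)\le\kappa\big(W(\{\alpha,\theta,\beta\})-1\big).$$
In particular $H_1(\varepsilon)\le\kappa\varepsilon$ for all $\varepsilon$, with equality at $\varepsilon_*$.

The adversary may also merge two components into one block, or draw a client towards a wrong block. The slack between $B$ and $\kappa v$ at large distances shows that neither is profitable.

**Lemma 3.** Let $D\ge13.5$, and suppose every $\mu_i$ is plausible. Then the rule $\delta$ of Algorithm 2 satisfies
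$$\frac1k\sum_iR(\mu_i,\delta)\le\kappa\frac ck+7\kappa\eta+2e^{-(D-6)^2/8}.$$

Theorem 2 follows by choosing $\eta$. All of these proofs are in Appendix B.

### B. General dimension

For Theorem 3, the server tests all open convex sets and broadcasts a fine finite net $S$ of the plausible points. A client with sample $X\sim P_\theta$ draws an independent $Z'\sim P_0$ and forms
$$X^{(1)}=X+\sqrt{\tfrac{1-s}s}\,Z',\qquad X^{(2)}=X-\sqrt{\tfrac s{1-s}}\,Z'.$$
These are independent Gaussians with mean $\theta$ and covariances $I_d/s$ and $I_d/(1-s)$. The client finds the point $z\in S$ nearest to $X^{(1)}$. It then applies to $X^{(2)}$ the minimax rule, at that noise level, for the set $\{\theta'\in S:|\theta'-z|\le D/8\}$. Call the resulting rule $\delta_S$.

The analysis, in Appendix C, uses three properties of $W$ that do not involve the dimension.

**Lemma 4.** Let $S\subset\mathbb R^d$ be finite and nonempty.

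- (i) For $0<t\le1$, $\;W(S)-W(tS)\ge(1-t^2)\,r(S)/4$. Consequently $H_d(\varepsilon+\Delta)\le H_d(\varepsilon)+4\Delta$ for $\Delta\ge0$.
- (ii) If $\theta\in S$ and $\hat\theta$ is the point of $S$ nearest to $\theta+Z$, then $\mathbb E\,e^{|\hat\theta-\theta|^2/8}\le W(S)$.
- (iii) If a half-space $A$ is at distance at least $t>0$ from $S$, then $\int_A\max_{\theta\in S}\varphi_\theta\le e^{-t^2/2}W(S)$.

## VI. Discussion

For well-separated mixtures, the problem of [1] reduces to maximising the minimax risk $r(S)$ under a bound on $W(S)$. On the line, a pair of points gives the most error per unit of corruption.

Several questions remain. For $d\ge2$ we have shown only that $\sup_\varepsilon H_d(\varepsilon)/\varepsilon$ lies in $[\kappa,1]$, and we do not know whether pairs stay optimal. The algorithm behind Theorem 3 is not efficient, and its guarantee is asymptotic in $m$. Unknown variances and poorly separated mixtures are not covered.

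## Appendix A: Lower Bound Proof

We prove (2). Given the means, the triples (corruption status, label, report) are independent across clients, and each report has density $f/(k+c)$. So the reports of the clients other than $j$ are independent of the means and the triple of $j$ taken together.

For $j\in U$, reveal the label $\ell_j=i$ and project $\hat\mu_j$ onto the convex hull of $S_i$. The resulting loss $\Lambda_j$ is at most the original loss. It is also at most $M:=\max_i\operatorname{diam}(S_i)^2$. By the independence above, $\mathbb E[\Lambda_j\mid j\in U,\ell_j=i]\ge r(S_i)$. Hence
$$\mathbb E\Big[\frac1{km}\sum_{j\in U}\Lambda_j\Big]\ge\frac1k\sum_ir(S_i).$$
Replacing $km$ by $|U|$ changes the average by at most $M\,\big|1-|U|/(km)\big|$. Since $|U|$ has mean $km$ and variance at most $km$, the expected change is at most $M/\sqrt{km}$. ∎

## Appendix B: Analysis of the Scalar Algorithm

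*Proof of Lemma 1.* The number $N_i$ of genuine samples of component $i$ in the half is binomial with mean $m'$. By the Chernoff bound, $N_i\ge(1-\eta/3)m'$ except with probability $e^{-m'\eta^2/18}$. Given such an $N_i$, the DKW inequality [13] puts their empirical c.d.f. uniformly within $\eta/3$ of the true one, except with probability $2e^{-2N_i\eta^2/9}\le2e^{-m'\eta^2/18}$. Then, for all intervals $A$,
$$\nu(A)\ge(1-\eta/3)\,\big(P_{\mu_i}(A)-2\eta/3\big)_+\ge P_{\mu_i}(A)-\eta.$$
A union bound over $i$ proves the first claim.

For the second, let $C_\theta$ be the open Voronoi cell of $\theta\in S$. Then
$$W(S)=\sum_\theta P_\theta(C_\theta)\le\sum_\theta(\nu(C_\theta)+\eta)\le k+c+\eta|S|.\qquad∎$$

*Proof of Lemma 2 and of the claims about $\kappa$.* Let $y\le y'$ be the distances from $\theta$ to the ends of $I$, so that $y+y'=L$.

**Step 1: long blocks.** We show that for $L>2.1$,
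$$R(\theta,\delta_I)\le0.66\,\big(v(y)+v(y')\big).\tag{3}$$
Put
$$q(u)=\int_0^u2t\,\Phi(-t)\,dt=\tfrac12-u\varphi(u)+(u^2-1)\Phi(-u).$$
Note that $0\le q<1/2$ on $[0,\infty)$. For $u+u'\ge0$, the projection of $Z$ onto $[-u,u']$ has second moment $q(u)+q(u')$. Indeed, both expressions vanish at $u=u'=0$ and have the same partial derivatives. Therefore
$$R(\theta,\delta_I)=q(y-\sigma)+q(y'-\sigma).\tag{4}$$
So (3) says that $G(y)+G(y')\le0$, where
$$G(y)=q(y-\sigma)-0.66\,v(y),\qquad G'(y)=2(y-\sigma)\Phi(\sigma-y)-0.66\,\varphi(y/2).$$
Let $L_{0.1}=2.1$ and $L_{0.2}=2.3$, so that $L>L_\sigma$. Tables of $\varphi$ and $\Phi$ give the following values, to within $10^{-5}$.

| $\sigma$ | $G(0)$ | $G(\sigma)$ | $G(1.15)$ | $G(1.5+\sigma)$ | $G(L_\sigma)$ | $G'(1.5+\sigma)$ | $G'(1.6+\sigma)$ |
|---|---|---|---|---|---|---|---|
| 0.1 | 0.00527 | −0.02632 | −0.01323 | 0.00888 | −0.00588 | 0.00923 | −0.00811 |
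| 0.2 | 0.02212 | −0.05257 | not used | −0.00985 | −0.02635 | 0.01695 | −0.00026 |

Clearly $G'<0$ on $[0,\sigma]$. The normal hazard rate is convex [14] and has derivative $2/\pi$ at $0$. So $(\log\Phi(-u))''\le-2/\pi<-1/4$ for $u\ge0$. It follows that $(y-\sigma)\Phi(\sigma-y)/\varphi(y/2)$ is log-concave on $(\sigma,\infty)$, and hence that $\{G'>0\}$ is an interval. By the table, this interval contains $1.5+\sigma$ but not $1.6+\sigma$.

Thus $G$ first falls and then rises on $[0,1.5+\sigma]$, and it falls after $1.6+\sigma$. On $[1.5+\sigma,1.6+\sigma]$ we have $G'\le3\Phi(-1.5)-0.66\,\varphi(0.9)<0.025$, because $u\Phi(-u)$ decreases for $u\ge1$. Consequently
$$\sup_{y\ge\sigma}G(y)\le\max\{G(\sigma),\,G(1.5+\sigma)+0.0025\}\le\begin{cases}0.0114,&\sigma=0.1,\\0,&\sigma=0.2.\end{cases}\tag{5}$$

Suppose $y\ge\sigma$. If $\sigma=0.2$, then (5) gives (3). If $\sigma=0.1$, then $y\le L/2\le1.15$, so $G(y)\le\max\{G(0.1),G(1.15)\}<-0.013$. Applying (5) to $y'$ gives (3).

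Suppose $y<\sigma$. For $0\le t\le\sigma$,
$$G'(t)-G'(L-t)\le-0.66\,\varphi(t/2)+0.66\,\varphi((L-t)/2)\le0.$$
Hence $G(y)+G(y')\le G(0)+G(L)\le G(0)+G(L_\sigma)<0$. This proves (3).

**Step 2: the constant.** Let $T(a)=2\Phi(a)-1=v(2a)$, $\;M(a)=\mathbb E\operatorname{sech}(aZ)$ and $u(a)=\rho(a)/T(a)$. Applying (3) at the two endpoints of $[-a,a]$ gives $u(a)\le0.66$ for $a>1.05$.

Now let $0<a\le1.05$. From $T''=-aT'$ and $aT'\le T$ we get $-(\log T)''\le1+a^{-2}$. Also $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3\le0.28$ and $M(a)\ge\mathbb Ee^{-a^2Z^2/2}\ge1/1.45$. So $(\log M)''\le M''/M\le0.41$. Therefore
$$(\log u)''\le-2a^{-2}-1+0.41+1+a^{-2}<0.$$
Evaluating the integral $M$ gives, to four decimals, $u(0.9)=0.6602$, $u(0.95)=0.6609$ and $u(1)=0.6586$. By strict log-concavity, $u$ has a unique maximiser $a_*\in(0.9,1)$ and increases on $(0,a_*]$. Moreover $0.660<\kappa\le u(0.95)^2/u(1)<0.664$.

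**Step 3: conclusion.** Casella and Strawderman [10] proved that for $a\le1.05$, the rule $a\tanh(ax)$ has risk at most $\rho(a)$ on all of $[-a,a]$. So for $L\le2.1$,
$$R(\theta,\delta_I)\le\rho(L/2)\le\kappa v(L)\le\kappa\big(v(y)+v(y')\big).$$
Together with (3), this proves the first inequality of the lemma when $y'\le3$.

If $y'>3$, then $\sigma=0.2$ and $q(y'-\sigma)<1/2=B(y')-0.023$. Also $q(y-\sigma)\le B(y)+0.023$. This follows from $q(y-\sigma)\le q(-0.2)<0.023$ if $y\le0.2$, from (5) if $0.2\le y\le3$, and from $q<1/2$ if $y>3$. Now apply (4).

The remaining claims follow from (1), taking $I$ to be the convex hull of $S$ in the definition of $H_1$. ∎

*Proof of Lemma 3.* Order the means increasingly and put $\omega=e^{-(D-6)^2/8}$. Since $g\ge5.75$, we have $v(g)\ge0.995$.

**Splitting the risk into two sides.** Every rule $\delta_I$ satisfies $|\delta_I(x)-x|\le\operatorname{dist}(x,I)+1.05$. For the tanh rule, this holds because $\delta_I(x)$ and the projection of $x$ onto $I$ lie in the same half of $I$. Since $\mu_i$ lies in a block, the nearest block to $\mu_i+Z$ is within $|Z|$ of it. So the error of $\delta$ is at most $2|Z|+1.05$.

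On each side of $\mu_i$, let $y$ be the distance to the end of its block. Let $\gamma\in(g,\infty]$ be the gap from there to the next block, and put $b=y+\min(\gamma,D)/2$. Unless the noise reaches $b$ on one of the two sides, the client uses the block of $\mu_i$. By Lemma 2, $R(\mu_i,\delta)$ is at most the sum over the two sides of the *charge*
$$B(y)+Q(b),\qquad Q(b):=\mathbb E\big[(2Z+1.05)^2;\,Z\ge b\big].$$
We always have $b\ge g/2\ge2.875$. In this range,
$$Q(b)=(4b+4.2)\varphi(b)+5.1025\,\Phi(-b)\le(4b+6)\varphi(b).$$
It follows that
$$Q(b)\le0.113,\qquad Q\big(\tfrac{D-5}2\big)\le1.25\,\omega,\qquad Q\big(\tfrac D2\big)\le0.01\,\omega.\tag{6}$$
For the last two, the ratio of $(4b+6)\varphi(b)$ to $\omega$ decreases in $D$, so it suffices to check $D=13.5$.

**Paying for the charges.** A *chain* is a nondecreasing sequence of plausible points. Its *cost* is the sum of $v$ over its step lengths. Let $(y,b)$ and $(y',b')$ describe the facing sides of $\mu_i$ and $\mu_{i+1}$. We claim that some chain from $\mu_i$ to $\mu_{i+1}$, with at most seven steps and cost $C_i$, satisfies
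$$B(y)+Q(b)+B(y')+Q(b')\le\kappa(C_i-1)+2\omega.\tag{7}$$

*Case 1: the two means share a block.* Here $y,y'\ge D$, so the left side of (7) is at most $1.046+0.02\,\omega$.

Start at $\mu_i$ and repeatedly jump to the largest plausible point that is within $g$ and not beyond $\mu_{i+1}$. Each jump makes progress, and any two consecutive jumps cover more than $g$. After at most six jumps we have either reached $\mu_{i+1}$ or covered more than $3g\ge D$. Add a final step to $\mu_{i+1}$ if needed.

The jumps have lengths at most $g$ and total at least $D=2g+2$. By concavity, $C_i\ge2v(g)+v(2)>2.67$. Thus $\kappa(C_i-1)>1.1$, and (7) holds.

*Case 2: another block lies between their blocks.* Take the chain through the two facing block ends and one plausible point of the intermediate block. Then $C_i-1\ge v(y)+v(y')+0.99$. Now (7) follows from $B\le\kappa v$ and (6).

*Case 3: their blocks are adjacent, with gap $\gamma$.* Take the chain through the facing block ends, so that $C_i=v(y)+v(\gamma)+v(y')$. By symmetry assume $y\le y'$. From $y+\gamma+y'\ge D$ we get $b'\ge D/2$ and $b\ge(D-y')/2$. The left side of (7) exceeds $\kappa(C_i-1)$ by at most
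$$Q(b)+0.01\,\omega+\kappa(1-v(\gamma))-\big[\kappa v(y')-B(y')\big].$$
Here $\kappa(1-v(\gamma))\le0.004$. There are three possibilities.

- If $y'>5$, the bracket exceeds $0.128>0.113+0.004$.
- If $3<y'\le5$, the bracket exceeds $0.048>0.004$, and $Q(b)\le1.25\,\omega$.
- If $y'\le3$, the bracket is zero, $Q(b)\le1.25\,\omega$ and $\gamma\ge D-6$. So $\kappa(1-v(\gamma))\le2\kappa\,\Phi(-(D-6)/2)\le0.67\,\omega$.

In each case the excess is at most $2\omega$. This proves (7).

**The outer sides.** On the left of $\mu_1$, take the chain through the left end of its block and, if there is an earlier block, one plausible point of that block. If there is one, the extra step costs at least $v(g)$, and $Q(b)\le\kappa v(g)$. If there is none, then $b\ge D/2$. So the charge is at most $\kappa C_0+0.01\,\omega$, where $C_0$ is the cost of this chain. Treat the right of $\mu_k$ in the same way, with cost $C_k$.

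All the chains together contain at most $7k$ points. By (1) and Lemma 1, $1+\sum_{i=0}^kC_i\le k+c+7k\eta$. Summing the charges gives
$$\sum_iR(\mu_i,\delta)\le\kappa\Big(\sum_{i=0}^kC_i-(k-1)\Big)+2k\omega\le\kappa(c+7k\eta)+2k\omega.\qquad∎$$

*Proof of Theorem 2.* Let $\eta=11\sqrt{\log(kDm)/m}$. If $\eta\ge1/2$, the claimed bound exceeds $1$, and returning the local sample suffices. Otherwise $n\ge2$, and each half has $m'\ge m/3$.

Condition on the split, on $U$, on the adversary's reports and on the data of one half. An uncorrupted client in the other half still has a uniform label and fresh noise. Its conditional MSE is therefore $\frac1k\sum_iR(\mu_i,\delta)$.

When all means are plausible, Lemma 3 bounds this quantity. It is always at most $D^2$, because $|\delta(x)-x|\le D/2+1.05$. The weights $1/|U|$ are fixed by the conditioning and sum to at most $1$. Applying Lemma 1 to both halves gives
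$$K(m)\le\kappa\frac ck+2e^{-(D-6)^2/8}+7\kappa\eta+6kD^2e^{-m\eta^2/54}.$$
The last term is at most $6/m^2\le4\sqrt{\log(kDm)/m}$, and $77\kappa<52$. ∎

## Appendix C: Analysis in General Dimension

*Proof of Lemma 4.* (i) That $W(tS)\le W(S)$ is known [5]. To quantify the gain we use a boundary formula of the kind that appears in degrees-of-freedom calculations [15].

Write $S=\{\theta_j\}$. Let $\hat\theta(x)$ be the point of $S$ nearest to $x$, and let $F_{jl}$ be the common facet of the Voronoi cells of $\theta_j$ and $\theta_l$. Let $u$ be either $f=\max_j\varphi_{\theta_j}$ or a single $\varphi_\theta$ with $\theta\in S$. In both cases $u$ is continuous and smooth on each cell. The divergence theorem on each cell gives
$$-\int\langle\hat\theta,\nabla u\rangle\,dx=\sum_{j<l}|\theta_j-\theta_l|\int_{F_{jl}}u.$$
For $u=f$, the left side equals $\frac d{dt}W(tS)\big|_{t=1}$, by differentiation under the integral. The right side is monotone in $u$, and $f\ge\varphi_\theta$. So, with $\hat\theta=\hat\theta(\theta+Z)$,
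$$\frac d{dt}W(tS)\Big|_{t=1}\ge\mathbb E\langle\hat\theta-\theta,Z\rangle\ge\tfrac12\,\mathbb E|\hat\theta-\theta|^2.$$
The last step uses $|\theta+Z-\hat\theta|\le|Z|$. Maximising over $\theta$ shows that the derivative is at least $r(S)/2$.

More noise cannot lower a minimax risk, so $r(tS)\ge t^2r(S)$ for $t\le1$. Applying the previous bound to $tS$ therefore gives $\frac d{dt}W(tS)\ge t\,r(S)/2$. Integrating from $t$ to $1$ proves the first claim.

Now suppose $W(S)\le1+\varepsilon+\Delta$. If $r(S)\le4\Delta$ there is nothing to prove. Otherwise choose $t^2=1-4\Delta/r(S)$. Then $W(tS)\le1+\varepsilon$ and $r(tS)\ge r(S)-4\Delta$, which proves the second claim.

(ii) This is a Bhattacharyya argument in the style of [16]. On the Voronoi cell of $\theta_j$,
$$\varphi_\theta\le\sqrt{\varphi_\theta\varphi_{\theta_j}}=e^{-|\theta_j-\theta|^2/8}\,\varphi_{(\theta+\theta_j)/2}.$$
Summing over the cells bounds the expectation by $W(S/2)\le W(S)$.

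(iii) Let $e$ be the unit normal pointing into $A$. For $x\in A$ and $\theta\in S$ we have $\langle x-\theta,e\rangle\ge t$. Hence $|x-\theta|^2\ge|x-te-\theta|^2+t^2$, that is, $\varphi_\theta(x)\le e^{-t^2/2}\varphi_\theta(x-te)$. Maximise over $\theta$ and integrate. ∎

*Proof of Theorem 3.* Fix $\Lambda>0$ and $0<\zeta\le D/12$. Put $p_\zeta=\mathbb P(|Z|<\zeta/2)$ and fix $0<\eta<p_\zeta$.

**The net.** Call $\theta$ plausible if $\nu(A)\ge P_\theta(A)-\eta$ for all open convex $A$. Scan a fixed enumeration of $\mathbb Q^d$, and keep each plausible point that is more than $\zeta$ from those already kept. Let $S$ be the resulting set.

The open balls of radius $\zeta/2$ around the points of $S$ are disjoint, so $|S|\le(k+c)/(p_\zeta-\eta)$. As in Lemma 1,
$$W(S)\le w:=(k+c)\Big(1+\frac\eta{p_\zeta-\eta}\Big).$$

Empirical measures of an absolutely continuous law converge almost surely, uniformly over convex sets [17]. So, with probability tending to $1$ as $m\to\infty$, every $\mu_i$ passes the test with $\eta/2$ in place of $\eta$. This convergence is uniform over means and adversaries, since it concerns only the centred genuine samples. On this event, all points near $\mu_i$ are plausible. Hence some $\theta_i\in S$ has $|\theta_i-\mu_i|\le\zeta$.

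**The budget.** Let $S_i=\{\theta\in S:|\theta-\mu_i|\le D/3\}$. The complement of the Voronoi cell of $\mu_i$ among the means is a union of $k-1$ half-spaces, each at distance at least $D/6$ from $S_i$. By Lemma 4(iii),
$$\sum_iW(S_i)\le w+k^2we^{-D^2/72}.$$
By Lemma 4(i),
$$\frac1k\sum_iH_d\big(W(S_i)-1\big)\le V_d(k,c)+\frac4k\Big(w-k-c+k^2we^{-D^2/72}\Big).\tag{8}$$

**The risk of $\delta_S$ at $\theta_i$.** Let $A_z$ be the set of points of $S$ within $D/8$ of $z$. If $|z-\theta_i|\le D/8$, then $\theta_i\in A_z\subseteq S_i$. Since $X^{(2)}$ is independent of $z$, the conditional risk is at most
$$\frac{r(\sqrt{1-s}\,A_z)}{1-s}\le\frac{H_d(W(S_i)-1)}{1-s}.$$

If $|z-\theta_i|>D/8$, the output is still within $D/8$ of $z$, so the loss is at most $4|z-\theta_i|^2$. Lemma 4(ii), applied to $\sqrt s\,S$, gives $\mathbb Ee^{s|z-\theta_i|^2/8}\le w$. Since $sD^2\ge512$, the function $ye^{-sy/8}$ decreases for $y\ge D^2/64$. Hence
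$$R(\theta_i,\delta_S)\le\frac{H_d(W(S_i)-1)}{1-s}+\frac{D^2}{16}\,we^{-sD^2/512}.\tag{9}$$

**Passing to the limit.** Project the output onto the ball of radius $\Lambda$ around the client's sample, and return the sample if $S$ is empty. The projection increases any risk by at most $4\,\mathbb E[|Z|^2;|Z|>\Lambda]$.

Every rule that stays within $\Lambda$ of the sample has risk at most $\mathbb E(|Z|+\Lambda)^2$. Differentiating under the integral shows that its risk is Lipschitz in $\theta$, with a constant depending only on $d$ and $\Lambda$. So the failure event contributes $o(1)$ as $m\to\infty$, and replacing $\theta_i$ by $\mu_i$ costs $O_{d,\Lambda}(\zeta)$.

Condition as in the proof of Theorem 2. Let $m\to\infty$, then $\eta\to0$, then $\zeta\to0$, and finally $\Lambda\to\infty$. By (8), (9) and $s\le1/2$,
$$\limsup_mK(m)\le\frac{V_d(k,c)}{1-s}+(k+c)^2\Big(8e^{-D^2/72}+\frac{D^2}{16}e^{-sD^2/512}\Big).$$
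The hypotheses force $D^2\ge4096\log2$. So the last term is at most $(k+c)^2D^2e^{-sD^2/512}=((k+c)D)^{-2}$. ∎

## Appendix D: Proof of Theorem 4

In (a) and (c), $\theta$ has a least favourable prior on a finite set $S$, and $X=\theta+Z$ has density $p$. Put $J=\int|\nabla p|^2/p$. Brown's identity [18] states that $r(S)=d-J$.

**(a)** Let $\ell(\theta,x)=\varphi_\theta(x)/p(x)$ be the density of the law of $(\theta,X)$ with respect to the product of its marginals. In $L^2$ of that product,
$$\|\ell\|^2=\int\frac{\mathbb E[\varphi_\theta(x)^2]}{p(x)}\,dx\le W(S).$$

Centre $\theta$ and diagonalise its covariance, with nonzero eigenvalues $\lambda_j$. The functions $1$ and $\theta_jx_j/\sqrt{\lambda_j(1+\lambda_j)}$ are orthonormal under the product law. Their inner products with $\ell$ are $1$ and $\sqrt{\lambda_j/(1+\lambda_j)}$. Bessel's inequality gives $\sum_j\lambda_j/(1+\lambda_j)\le W(S)-1$. The left side is the MSE of the best linear estimate, so $r(S)\le W(S)-1$.

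By Jensen's inequality, the mutual information satisfies $I(\theta;X)\le\log\|\ell\|^2\le\log W(S)$. Stam's inequality [19] states that $Je^{2h(X)/d}\ge2\pi ed$, where $h(X)=I(\theta;X)+\frac d2\log(2\pi e)$ is the differential entropy. Thus $J\ge d\,W(S)^{-2/d}$.

We have shown that $H_d(\varepsilon)\le\min\{\varepsilon,\,d(1-(1+\varepsilon)^{-2/d})\}$. This bound is concave and increasing, so Jensen's inequality transfers it to $V_d$. The last inequality in (a) follows from $1-e^{-x}\le x$.

**(b)** Let $a\le a_*$. By (1), a set with $W(S)\le1+v(2a)$ has diameter at most $2a$. So [10] gives $H_1(v(2a))=\rho(a)$. By Step 2 of Appendix B, $H_1(t)/t$ increases on $(0,\varepsilon_*]$. Hence $\sum_iH_1(\varepsilon_i)\le H_1(c)$ whenever $\sum_i\varepsilon_i\le c\le\varepsilon_*$, with equality when $\varepsilon_1=c$.

**(c)** Since $v(y)\le y/\sqrt{2\pi}$, every finite subset of an interval of length $\sqrt{2\pi}\,\varepsilon$ has $W\le1+\varepsilon$. As in [1], [11], consider the squared cosine prior on this interval. Its Fisher information is $2\pi/\varepsilon^2$, so the van Trees inequality bounds its Bayes risk below by $\varepsilon^2/(\varepsilon^2+2\pi)$. Round the prior to finer and finer grids. The Bayes risks converge by dominated convergence, so $H_1(\varepsilon)\ge1-2\pi/\varepsilon^2$.

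For the converse we must show that sets with gaps do no better. Let $W(S)\le w=1+\varepsilon$. We show that $J\ge(2\pi-o(1))/w^2$, and may assume $J\le2\pi/w^2$. Fix small $h,\beta>0$. The set $\Omega=\{x:\operatorname{dist}(x,S)<h\}$ has length at most $L:=w/\varphi(h)$.

We first show that $X$ lies in $\Omega$ with high probability. Let $u(x)=\min\{1,\operatorname{dist}(x,S)/h\}$. Choose a real Schwartz function $\psi$ with $\int\psi=1$, with $\int|x\psi(x)|\,dx\le\beta h$, and with compactly supported Fourier transform. Then $\|u-u*\psi\|_\infty\le\beta$.

Define a Schwartz function $\chi$ by $i\xi\hat\chi(\xi)=(1-e^{\xi^2/2})\hat\psi(\xi)$, so that $\chi'*\varphi=\psi*\varphi-\psi$. Since $u(\theta)=0$,
$$\mathbb P(X\notin\Omega)\le\mathbb E[u(X)-u(\theta)]\le2\beta+\int(u*\chi)'\,p\le2\beta+\|\chi\|_1\int|p'|\le2\beta+\|\chi\|_1\sqrt J.$$
The function $\chi$ depends only on $h$ and $\beta$. So for large $w$ this probability is at most $\gamma:=3\beta$.

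Put $F=(\sqrt p-\gamma^{1/4}L^{-1/2})_+$. By Markov's inequality outside $\Omega$, the open set $\{F>0\}$ has length at most $L(1+\sqrt\gamma)$. The triangle inequality in $L^2(\Omega)$ gives $\|F\|_2\ge\sqrt{1-\gamma}-\gamma^{1/4}$. Wirtinger's inequality on each interval of $\{F>0\}$ now yields
$$\frac J4\ge\int(F')^2\ge\frac{\pi^2\big(\sqrt{1-\gamma}-\gamma^{1/4}\big)^2}{L^2(1+\sqrt\gamma)^2}.$$
Let $w\to\infty$ and then $h,\beta\to0$. Since $4\pi^2\varphi(0)^2=2\pi$, we obtain $1-H_1(\varepsilon)=(2\pi+o(1))/\varepsilon^2$.

It remains to pass to $V_1$. An equal split gives $V_1(k,c)\ge H_1(c/k)$. Conversely, for each $0<C<2\pi$ there is $t_0>0$ such that, for all $t\ge0$,
$$1-H_1(t)\ge1-H_1(t+t_0)\ge C/(t+t_0)^2.$$
The right side is convex and decreasing, so $1-V_1(k,c)\ge C/(c/k+t_0)^2$.

**(d)** The upper bound is (a). For the lower bound we use the classical single-spike prior from sparse estimation. Let $N=\lfloor\varepsilon\rfloor\le d$ and $a=(1-\beta)\sqrt{2\log N}$, with $\beta\in(0,1)$ fixed. The set $S=\{ae_1,\dots,ae_N\}$ of scaled basis vectors has $W(S)\le N$.

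Under the uniform prior on $S$, the Bayes risk is $a^2(1-\mathbb E\,\Pi)$, where $\Pi$ is the posterior probability of the true point. If that point is $ae_1$, then
$$\Pi\le\exp\Big(a\big(a+Z_1-\max_{2\le j\le N}Z_j\big)\Big).$$
This tends to $0$ in probability, because $\max_jZ_j/\sqrt{2\log N}\to1$ in probability. As $\Pi\le1$, we get $\mathbb E\,\Pi\to0$. Hence
$$V_d(k,c)\ge H_d(\varepsilon)\ge(1-o(1))(1-\beta)^2\,2\log\varepsilon.$$
Letting $\beta\to0$ completes the proof. ∎
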